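# The Price of First-Order Graph Convolutions: A Nonlinear Chebyshev Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph convolutional networks (GCNs) come from Chebyshev spectral filters truncated at first order. Their generalization bounds are governed by the product $\Lambda$ of the norms of their layers. We determine what the truncation costs in terms of depth and $\Lambda$. Throughout, graphs are undirected, aggregation is degree-normalized, there are no biases, and activations are 1-Lipschitz and fix zero.

We prove that every first-order network of depth $l$ can be simulated by $t<l$ rounds of message passing, on all graphs at once, with Frobenius error at most $\Lambda e^{-t^2/2l}$ times the norm of the input. The bound does not depend on degree, graph size or width, and the constant in the exponent is optimal. For ReLU networks, the simulation is itself a first-order ReLU network of depth $t$, wider by a factor $O(l)$. Thus the square-root acceleration known for linear filters survives a nonlinearity at every layer.

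Second-order filters escape this limit. Fix an order $K\ge2$ and allow identity channels in ReLU networks. Rewriting an order-$K$ ReLU network of large depth $n$ as a first-order network of depth $l\ge4(K+1)n$ multiplies $\Lambda$ by $\exp(\Theta(n^2/l))$ in the worst case, up to a constant factor.

As an application, for bounded features, bounded $\Lambda$ and a fixed margin, size generalization of first-order networks is controlled by neighbourhoods of radius $O(\sqrt l)$ rather than $l$.

## Lay Summary

In each layer of a standard graph neural network, every node consults its neighbours once. A network with $l$ layers therefore seems to use information from $l$ steps away. We show that, unless its layers strongly amplify their inputs, roughly $\sqrt l$ steps reproduce its answers at most nodes. Layers that look two steps away do not have this limitation.

## Preface

This work starts from the thesis [1]. That thesis points out that the first-order truncation behind the GCN lacks a theoretical account, and it asks what small graphs can reveal about a network's behaviour on large ones. Chapters 1–3 give definitions and earlier work. The new results are in Chapters 4–6.

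# Chapter 1. The learning task for graphs

## 1.1 Graph preliminaries

Graphs are finite and undirected, may have loops, and have no vertices of degree zero. Let $A$ be the adjacency matrix, $\deg v=\sum_uA(v,u)$, and $D$ the diagonal matrix of degrees. The matrix
$$\tilde A=D^{-1/2}AD^{-1/2}$$
is symmetric, with spectrum in $[-1,1]$. The usual GCN convention is the case in which every vertex has a loop.

A *signal* is a map $X:V\to\mathbb R^h$, with Frobenius norm $\|X\|^2=\sum_v|X(v)|^2$. Weight matrices act on each vector $X(v)$, while $\tilde A$ acts across vertices. These two actions commute.

The *$t$-pattern* $\pi_t(v)$ is the colour of $v$ after $t$ rounds of the Weisfeiler–Lehman procedure:
$$\pi_0(v)=(X(v),\deg v),\qquad \pi_{t+1}(v)=\big(\pi_t(v),\{\!\{\pi_t(u):u\sim v\}\!\}\big).$$
A map on graphs with signals is *$t$-local* if its output at $v$ is a fixed function of $\pi_t(v)$, the same function for all graphs. Such maps are what $t$ rounds of anonymous message passing compute.

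## 1.2 Margin loss

The margin of a score vector $z$ for a label $y$ is $z_y-\max_{j\ne y}z_j$. It is $\sqrt2$-Lipschitz in $z$.

Let $\mathcal D$ be a distribution over graphs with signals and node labels. Draw a graph from $\mathcal D$, and then a uniform vertex of that graph. The loss $L_{\mathcal D,\gamma}(f)$ is the probability that $f$ has margin at most $\gamma$ at this vertex.

# Chapter 2. Graph convolutional networks of order K

## 2.1 Definition of the model

A *network of order $K$ and depth $l$* computes $f(X)=H_l$, where
$$H_0=X,\qquad H_k=\sigma_k\big(W_k(\tilde A)H_{k-1}\big),\qquad W_k(\lambda)=\sum_{j=0}^KW_{k,j}\lambda^j. \tag{2.1}$$
Each activation $\sigma_k$ is applied at every vertex, is 1-Lipschitz in the Euclidean norm, and has $\sigma_k(0)=0$. The width $h$ is the largest dimension of any $H_k(v)$. We pad with zeros when it is convenient to have equal dimensions.

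A *ReLU network* is one in which each coordinate of each activation is either ReLU or the identity. The identity channels allow skip connections and a linear output layer.

After a change of polynomial basis, (2.1) is the Chebyshev network of [2] with $\lambda_{\max}=2$. We call the case $K=1$ *first-order*. The GCN [3] is the first-order case with $W_{k,0}=0$.

## 2.2 Connection to spectral norms

Define
$$\|W_k\|=\max_{-1\le\lambda\le1}\|W_k(\lambda)\|_2,\qquad \Lambda(f)=\prod_{k=1}^l\|W_k\|.$$
The eigenvalues of cycles are dense in $[-1,1]$. Hence $\|W_k\|$ is exactly the supremum, over graphs, of the operator norm of $W_k(\tilde A)$.

For a first-order layer, convexity gives $\|W_k\|=\max_\pm\|W_{k,0}\pm W_{k,1}\|_2$. For a GCN, $\Lambda$ is the product of spectral norms in the PAC-Bayes bounds of [1, 4, 5].

# Chapter 3. Towards a theory of depth for GNNs

## 3.1 Linear filters and sensitivity bounds

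For a linear GCN, the following classical theorem bounds the number of rounds needed.

**Theorem 3.1** ([6]; see also [7, 8]). *For positive integers $l$ and $t$, some polynomial of degree at most $t$ approximates $\lambda^l$ on $[-1,1]$ to within $2e^{-t^2/2l}$.*

Recent work uses Chebyshev acceleration to bound the depth needed for linear targets on graphs [9, 10]. Higher-order filters have also been found effective on long-range tasks [11]. Theorem 3.1 does not apply once activations separate the factors of $\tilde A$, since there is then no polynomial to approximate.

The usual tool for nonlinear networks is a sensitivity bound [12]. For a GCN, it bounds the influence of $u$ on $v$ by $\Lambda\tilde A^l(v,u)$. This does not give locality at radius $\sqrt l$. On a regular graph of degree at least three and large girth, almost all of the mass of $\tilde A^l(v,\cdot)$ lies at distance proportional to $l$. The effect of those distant vertices cannot be discarded, so it must be predicted from nearby ones.

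## 3.2 Size generalization

The thesis [1] seeks an inequality $L_{\mathcal D_1}\le L_{\mathcal D_0}+\text{error}$, where $\mathcal D_0$ and $\mathcal D_1$ generate small and large graphs. It studies random-walk subgraphs under a homophily assumption. Yehudai et al. [13] show that networks of depth $l$ with unrestricted weights can fail when the two distributions have different $l$-patterns. Alimohammadi et al. [14] obtain positive results under local convergence of the graphs.

## 3.3 Sources of the techniques

Our proofs borrow the following ideas.

- Lifting a reversible walk to directed edges is Szegedy's construction [15]. It underlies quantum fast-forwarding of linear Markov chains [16].
- The iteration in Section 4.1 is a form of Peaceman–Rachford splitting [17]. Such splittings have been used to evaluate equilibrium networks [18], including on graphs [19].
- For scalar projections, Lemma 4.2 recovers the known $O(\sqrt{l\ln(1/\epsilon)})$ approximate degree of AND [20].
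- Reusing an auxiliary state on many small copies of an input, as in Chapter 5, is the catalyst method of [21]. Factorization into contractive factors of degree one goes back to [22].
- The example in Section 5.1 is modelled on the Lax–Wendroff scheme [23].

# Chapter 4. Improvement on depth dependency

Let $I(x)=\frac{1+x}2\ln(1+x)+\frac{1-x}2\ln(1-x)$. For $0<t\le l$, put
$$\varepsilon_l(t)=\inf_{s>0}e^{-st}\cosh^ls=e^{-lI(t/l)}\le e^{-t^2/2l}.$$
When $t<l$, the infimum is attained at $\tanh s=t/l$.

**Theorem 4.1 (Nonlinear Chebyshev theorem).** *Let $f$ be a first-order network of depth $l$ and width $h$, and let $1\le t<l$ be an integer.*

*(a) There is a $t$-local map $g$ such that, for every graph and every signal $X$,*
$$\|g(X)-f(X)\|\le\varepsilon_l(t)\,\Lambda(f)\,\|X\|. \tag{4.1}$$

*(b) If $f$ is a ReLU network, then $g$ can be taken to be a first-order ReLU network of depth $t$ and width at most $3(l+1)h$. Its weights are explicit and do not depend on the graph.*

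Sections 4.1–4.3 prove the theorem, and Section 4.4 shows that it is sharp.

## 4.1 Evaluating a chain of projections in parallel

We begin in an arbitrary Euclidean space. For $1\le k\le l$, let $V_k$ be a $\beta_k$-Lipschitz map with $V_k(0)=0$, and let $\Phi_k$ be the nearest-point projection onto a closed convex cone. Given $E_0$, we wish to approximate the last term of
$$E_k=\Phi_k\big(V_k(E_{k-1})\big),\qquad k=1,\dots,l. \tag{4.2}$$
We may assume every $\beta_k>0$, since otherwise $E_l=0$.

We use two standard facts [24]. First, the reflection $R_k=2\Phi_k-\mathrm{id}$ is 1-Lipschitz. Second, write $y^+=\Phi_k(y)$ and $y^-=y-y^+$. Moreau's decomposition then gives
$$\Phi_k(\alpha y^++\alpha'y^-)=\alpha y^+\qquad(\alpha,\alpha'\ge0). \tag{4.3}$$

Fix $0<\theta<1$ and set
$$\bar\theta=\sqrt{1-\theta^2},\qquad \rho=\frac{2\theta}{1+\theta^2},\qquad \kappa_k=\frac{\rho^k}{\beta_1\cdots\beta_k},\qquad \kappa_0=1.$$
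The rescaled maps $\tilde V_k(c)=(\kappa_{k-1}/\beta_k)V_k(c/\kappa_{k-1})$ are 1-Lipschitz.

A *sweep* takes an input $c_0$ and a memory $b=(b_1,\dots,b_l)$. For $k=1,\dots,l$, it computes
$$y_k=\tilde V_k(c_{k-1}),\qquad a_k=\bar\theta y_k-\theta b_k,\qquad c_k=\theta y_k+\bar\theta b_k. \tag{4.4}$$
A sweep uses no projections. After it, all memory entries are updated in parallel:
$$b_k^{\rm new}=\theta R_k(a_k). \tag{4.5}$$

Start from $b^0=0$ and perform sweeps $j=0,\dots,t-1$, each with input $c_0=E_0$. Let $c_l^j$ be the output of sweep $j$. Our estimate is
$$\hat E=\frac{\theta^{2t}}{\kappa_l}\sum_{j=0}^{t-1}w_jc_l^j,\qquad w_j=(\theta^{-2}-1)\theta^{-2j}. \tag{4.6}$$

**Lemma 4.2.** *We have $\|\hat E-E_l\|\le\theta^t\rho^{-l}\beta_1\cdots\beta_l\|E_0\|$.*

*Proof.* We first compare two arbitrary sweeps, writing $\Delta$ for differences. The map $(y_k,b_k)\mapsto(a_k,c_k)$ is orthogonal, so
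$$\|\Delta a_k\|^2+\|\Delta c_k\|^2\le\|\Delta c_{k-1}\|^2+\|\Delta b_k\|^2.$$
Sum over $k$ and use that each $R_k$ is 1-Lipschitz. This gives
$$\theta^{-2}\|\Delta b^{\rm new}\|^2+\|\Delta c_l\|^2\le\|\Delta c_0\|^2+\|\Delta b\|^2. \tag{4.7}$$

Next we construct a memory $b^*$ that is unchanged by a sweep with input $c_0^*=E_0$ followed by the update. Given $c_{k-1}^*$, decompose $y=\tilde V_k(c_{k-1}^*)$ as $y^++y^-$ and put
$$b_k^*=\theta\bar\theta\left(\frac{y^+}{1+\theta^2}-\frac{y^-}{1-\theta^2}\right).$$
Substituting in (4.4) gives
$$a_k^*=\bar\theta\left(\frac{y^+}{1+\theta^2}+\frac{y^-}{1-\theta^2}\right),\qquad c_k^*=\rho y^+.$$
By (4.3), $\theta R_k(a_k^*)=b_k^*$, as required. Since $\Phi_k$ is positively homogeneous, induction on $k$ also gives $c_k^*=\kappa_kE_k$.

Apply (4.7) to this sweep and the sweep with zero input and zero memory:
$$(\theta^{-2}-1)\|b^*\|^2+\|c_l^*\|^2\le\|E_0\|^2. \tag{4.8}$$
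Now apply (4.7) to this sweep and sweep $j$ of the algorithm. Their inputs agree, so
$$\theta^{-2}\|b^{j+1}-b^*\|^2+\|c_l^j-c_l^*\|^2\le\|b^j-b^*\|^2.$$
Multiply by $\theta^{-2j}$ and sum over $j$. The memory terms telescope, leaving
$$\sum_{j=0}^{t-1}\theta^{-2j}\|c_l^j-c_l^*\|^2\le\|b^*\|^2.$$
Together with (4.8), this yields
$$\|0-c_l^*\|^2+\sum_{j=0}^{t-1}w_j\|c_l^j-c_l^*\|^2\le\|E_0\|^2.$$

The weights $1,w_0,\dots,w_{t-1}$ sum to $\theta^{-2t}$. The corresponding weighted average of $0,c_l^0,\dots,c_l^{t-1}$ is $\kappa_l\hat E$. By convexity, $\|\kappa_l\hat E-c_l^*\|\le\theta^t\|E_0\|$. Dividing by $\kappa_l$ proves the lemma. ∎

From now on we take $\theta=e^{-s}$ with $\tanh s=t/l$. Then $\rho=1/\cosh s$, so $\theta^t\rho^{-l}=\varepsilon_l(t)$.

## 4.2 General message-passing networks

We prove part (a) in a stronger form that also allows nonlinear messages. Consider
$$H_k(v)=\sigma_{k,\deg v}\Big(\frac1{\deg v}\sum_{u\sim v}\psi_k\big(H_{k-1}(v),H_{k-1}(u)\big)\Big). \tag{4.9}$$
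Assume that each $\sigma_{k,d}$ is 1-Lipschitz and fixes zero, and that $\psi_k(0,0)=0$. Let $\beta_k$ be a Lipschitz constant for
$$(x,x')\mapsto\big(\psi_k(x,x'),\psi_k(x',x)\big).$$
Write $\|H\|_D^2=\sum_v\deg v\,|H(v)|^2$.

**Theorem 4.3.** *For every network (4.9) of depth $l$ and every integer $1\le t<l$, there is a $t$-local map $g$ such that, on every graph and for every input,*
$$\|g(H_0)-H_l\|_D\le\varepsilon_l(t)\,\beta_1\cdots\beta_l\,\|H_0\|_D.$$

*Proof.* Work in the space of vector-valued functions $e(v,u)$ on ordered adjacent pairs, with norm $\|e\|^2=\sum_{(v,u)}|e(v,u)|^2$. Define
$$(\Pi e)(v,u)=\frac1{\deg v}\sum_{u'\sim v}e(v,u').$$
This is the orthogonal projection onto the subspace of functions that depend only on $v$. On that subspace, the norm is $\|\cdot\|_D$.

Take $\Phi_k=\Pi$ and $E_0(v,u)=H_0(v)$. With $\sigma_{0,d}=\mathrm{id}$, take
$$(V_ke)(v,u)=\psi_k\Big(\sigma_{k-1,\deg v}\big(e(v,u)\big),\ \sigma_{k-1,\deg u}\big(e(u,v)\big)\Big).$$
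Pairing $(v,u)$ with $(u,v)$ shows that $V_k$ is $\beta_k$-Lipschitz. By induction, $E_k(v,u)$ in (4.2) is the argument of the activation in (4.9).

Let the output of $g$ at $v$ be $\sigma_{l,\deg v}\big((\Pi\hat E)(v,\cdot)\big)$. Since $\Pi E_l=E_l$, its error is at most $\|\hat E-E_l\|$. Lemma 4.2 gives the stated bound.

It remains to prove locality. We claim that $b^j(v,u)$ is a fixed function of $(\pi_j(v),\pi_j(u))$. This holds for $j=0$. Suppose that it holds for $j$. A sweep couples $(v,u)$ only with $(u,v)$, so $a_k^j(v,u)$ and $c_k^j(v,u)$ are also functions of this pair of patterns. Therefore $(\Pi a_k^j)(v,\cdot)$ is a function of $\pi_{j+1}(v)$. The update $b_k^{j+1}=\theta(2\Pi a_k^j-a_k^j)$ proves the claim for $j+1$.

It follows that $\hat E(v,u)$ is a function of $(\pi_{t-1}(v),\pi_{t-1}(u))$. Its average over $u\sim v$ is a function of $\pi_t(v)$. ∎

*Proof of Theorem 4.1(a).* Divide every state in (2.1) at $v$ by $\sqrt{\deg v}$. This is the scaling suggested by Lemma 9.3 of [1]. The new states satisfy (4.9) with
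$$\psi_k(x,x')=W_{k,0}x+W_{k,1}x',\qquad \sigma_{k,d}(y)=\sigma_k(\sqrt d\,y)/\sqrt d.$$
In the coordinates $(x\pm x')/\sqrt2$, the two-vertex map is block diagonal with blocks $W_{k,0}\pm W_{k,1}$. We may therefore take $\beta_k=\|W_k\|$. Since $\|D^{-1/2}H\|_D=\|H\|$, Theorem 4.3 gives (4.1). ∎

## 4.3 ReLU networks

For ReLU networks we move the activation from $V_k$ into $\Phi_k$. The sweeps become linear, and states on edges are no longer needed.

*Proof of Theorem 4.1(b).* In the same edge space, define
$$(TH)(v,u)=H(v)/\sqrt{\deg v},\qquad (Se)(v,u)=e(u,v).$$
Then $T$ is an isometry, $S$ is a symmetric involution, and $T^*ST=\tilde A$. Take
$$V_k=W_{k,0}+W_{k,1}S,\qquad \Phi_k=T\sigma_kT^*,\qquad E_0=TX.$$

The eigenvalues of $S$ lie in $\{1,-1\}$, so we may take $\beta_k=\|W_k\|$. The map $\sigma_k$ projects onto the cone of signals whose ReLU coordinates are nonnegative. Hence $\Phi_k$ projects onto the image of that cone under $T$. Equation (4.2) now gives $E_k=TH_k$. By Lemma 4.2, $g(X)=T^*\hat E$ satisfies (4.1).

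To implement $g$, represent an edge function by a pair of node signals, $[P,Q]=TP+STQ$. Then
$$\begin{aligned}
V_k[P,Q]&=[W_{k,0}P+W_{k,1}Q,\ W_{k,0}Q+W_{k,1}P],\\
T^*[P,Q]&=P+\tilde AQ,\\
R_k[P,Q]&=[2\sigma_k(P+\tilde AQ)-P,\ -Q].
\end{aligned}$$
In this representation, an entire sweep is one fixed linear map applied at each vertex.

After layer $j+1$, the new network stores:

- the input $X$;
- a pair representing $\sum_{i\le j}w_ic_l^i$;
- for each $k$, a pair with $[P_k,Q_k]=a_k^j$, and the signal $G_k=\sigma_k(P_k+\tilde AQ_k)$.

These are $3(l+1)$ signals of width $h$. The next memory is $b_k^{j+1}=\theta[2G_k-P_k,-Q_k]$, which is a vertexwise linear function of this state. So the next state is computed by one first-order ReLU layer.

The first layer starts from $E_0=[X,0]$ and $b^0=0$. Layer $t$ performs the last sweep and outputs $T^*\hat E$, which is a first-order linear operation. ∎

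**Corollary 4.4.** *Consider a bias-free feedforward ReLU network of depth $l$, width $h$ and spectral norm product $\Lambda$. For $1\le t<l$, some feedforward ReLU network of depth $t$ and width $O(lh)$ approximates it at every input $x$ to within $\Lambda e^{-t^2/2l}|x|$.*

*Proof.* Apply part (b) to one vertex with a loop. If desired, replace each hidden identity channel using $z=\mathrm{ReLU}(z)-\mathrm{ReLU}(-z)$. ∎

## 4.4 Optimality of the bound

**Theorem 4.5.** *Let $f$ be the ReLU GCN of depth $l$ and width one whose weights all equal $1$. Suppose $t+4\sqrt l\le l$. If a $t$-local map $g$ satisfies $\|g(X)-f(X)\|\le\epsilon\|X\|$ for all signals on the loopless cycle of length $4l$, then*
$$\epsilon\ge\tfrac13\,\varepsilon_l(t+4\sqrt l).$$

*Proof.* The hypothesis gives $g(0)=0$. Hence $g(X)$ vanishes at every vertex farther than $t$ from the support of $X$.

Choose an even integer $w\in[\sqrt l,2\sqrt l]$, and let $X$ be the indicator of $\{1-w,\dots,0\}$. Then $f(X)=\tilde A^lX$. Let $Y$ be a sum of $l$ independent uniform signs. For $0\le j<l$ with the parity of $l$, the standard entropy bound on binomial coefficients gives
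$$\Pr[Y=j]\ge(2l)^{-1/2}e^{-lI(j/l)}.$$
At each of the $w$ vertices $v=t+1,\dots,t+w$, we therefore have $g(X)(v)=0$ and
$$f(X)(v)\ge\Pr[v\le Y\le v+w-1]\ge\frac w{2\sqrt{2l}}\,\varepsilon_l(t+4\sqrt l).$$
The result follows from $\|X\|^2=w$ and $w\ge\sqrt l$. ∎

Since $I(x)=x^2/2+O(x^4)$, Theorems 4.1 and 4.5 determine the worst-case number of rounds needed for error $\epsilon\Lambda\|X\|$. When $\epsilon\to0$ and $\ln(1/\epsilon)=o(l)$, that number is
$$(1+o(1))\sqrt{2l\ln(1/\epsilon)}.$$
In this regime, nonlinearity does not change even the leading constant.

# Chapter 5. The cost of truncating at K = 1

**Theorem 5.1.**

*(a) For each $K\ge2$ there is a constant $C_K$ with the following property. Let $f$ be a ReLU network of order $K$, depth $n$ and width $h$, and let $l\ge4(K+1)n$. Some first-order ReLU network $f'$ of depth $l$ and width at most $lh$ equals $f$ on every graph and satisfies*
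$$\Lambda(f')\le\sqrt2\,e^{C_Kn^2/l}\,\Lambda(f).$$

*(b) For each $n\ge768$ there is a network $f$ of order $2$, depth $n$ and width $2$, with identity activations and $\Lambda(f)=1$, for which the following holds. Let $f'$ be a first-order network of depth $l$, with any width and any activations allowed in (2.1). If $\|f'(X)-f(X)\|\le\frac12\|X\|$ for all signals on the loopless cycle of length $4n$, then*
$$\Lambda(f')\ge\tfrac14\,e^{n^2/(9l)}.$$

Suppose that $\Lambda$ may grow only by a sufficiently large constant factor. Then, for fixed $K\ge2$, first-order depth $O(n^2)$ always suffices, and depth $\Omega(n^2)$ is sometimes necessary. We prove part (b) first.

## 5.1 A second-order network that transports signals

Identify $\mathbb R^2$ with $\mathbb C$, and give every layer the filter
$$W(\lambda)=1+i\lambda-\lambda^2.$$
On $[-1,1]$ we have $|W(\lambda)|^2=1-\lambda^2+\lambda^4\le1$, with equality at $0$. So $\Lambda(f)=1$.

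On the cycle $\mathbb Z/4n\mathbb Z$, write $X(v)=i^v\varphi(v)$ and $(Z\varphi)(v)=\varphi(v-1)$. The operator $i\tilde A$ acts on $\varphi$ as $(Z-Z^{-1})/2$. On the Fourier mode where $Z=e^{i\xi}$, one layer therefore multiplies $\varphi$ by
$$m(\xi)=\cos^2\xi+i\sin\xi.$$
We have $|m(\xi)|\le1$ and $|m(\xi)-e^{i\xi}|\le1-\cos\xi$. Thus $|m(\xi)^n-e^{in\xi}|$ is at most both $2$ and $n(1-\cos\xi)$. Multiplying these two bounds gives
$$|m(\xi)^n-e^{in\xi}|^2\le n|1-e^{i\xi}|^2.$$

Write $f(X)(v)=i^v\varphi_n(v)$. Parseval's identity gives
$$\|\varphi_n-Z^n\varphi\|^2\le n\|\varphi-Z\varphi\|^2.$$
Choose the tent $\varphi(v)=\max(w-|v|,0)$ with $w=\lceil n/4\rceil$. It has $\|\varphi-Z\varphi\|^2=2w$ and $\|\varphi\|^2\ge2w^3/3$. Consequently
$$\|\varphi_n-Z^n\varphi\|^2\le\frac{48}n\|X\|^2\le\frac1{16}\|X\|^2.$$

Let $\Omega$ be the support of $Z^n\varphi$. The restriction of $f(X)$ to $\Omega$ has norm at least $\frac34\|X\|$. Hence the restriction of $f'(X)$ to $\Omega$ has norm at least $\frac14\|X\|$.

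Every vertex of $\Omega$ is farther than $t=\lfloor n/2\rfloor$ from the support of $X$. If $l\le t$, then $f'(X)$ would vanish on $\Omega$, so we must have $l>t$. The $t$-local approximation to $f'$ from Theorem 4.1 maps zero to zero, and so it vanishes on $\Omega$. It follows that $\Lambda(f')e^{-t^2/2l}\ge\frac14$. Since $t^2/2\ge n^2/9$, this proves part (b). ∎

## 5.2 Simulating one higher-order layer

We need the matrix form of the Markov–Lukács theorem. Put $p=(1+\lambda)/2$ and $q=(1-\lambda)/2$.

**Theorem 5.2** (Dette and Studden [25]). *Let $N$ be a real symmetric matrix polynomial that is positive semidefinite on $[-1,1]$. Then $N=\Sigma_0+pq\Sigma_1$ if its degree is even, and $N=p\Sigma_0+q\Sigma_1$ if its degree is odd. Each $\Sigma_i$ is a sum of terms $F^\top F$, with $F$ a real matrix polynomial, and neither summand has degree greater than that of $N$.*

Since $1=p+q$ and $pq=pq^2+qp^2$, every such $N$ of degree at most $2K$ can be written as
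$$N=pF_+^\top F_++qF_-^\top F_-,\qquad\deg F_\pm\le K. \tag{5.1}$$
Here the matrices $F_\pm$ may be rectangular.

Let $\mathbf c(\lambda)$ be the block column $(I,\lambda I,\dots,\lambda^KI)$. We call
$$\mathbf c(\tilde A)H=(H,\tilde AH,\dots,\tilde A^KH)$$
the *stencil* of $H$. The next lemma applies a higher-order filter to a small multiple of $H$. It uses the stencil and returns it unchanged.

**Lemma 5.3.** *Let $W$ have degree at most $K$ and $\|W\|\le1$, and let $0<\tau\le1$. There is a matrix polynomial $U$ of degree at most one such that $\|U\|^2\le1+C\tau^2$ and, for all $\lambda$ and $x$,*
$$U(\lambda)\big(\sqrt\tau\,x,\ \mathbf c(\lambda)x\big)=\big(\sqrt\tau\,W(\lambda)x,\ \mathbf c(\lambda)x\big). \tag{5.2}$$
*The constant $C$ depends only on $K$.*

*Proof.* Apply (5.1) to $N=I-W^\top W$. On $[-\frac12,\frac12]$ we have $p,q\ge\frac14$, so $\|F_\pm(\lambda)\|_2\le2$ there. By Lagrange interpolation, the coefficients $W_j$ and $F_{\pm,j}$ have norms bounded in terms of $K$ alone.

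For a block vector $z=(x_0,\dots,x_K)$, define a symmetric matrix $\Theta(\lambda)$ by
$$z^\top\Theta(\lambda)z=|x_0|^2-\Big|\sum_jW_jx_j\Big|^2-p\Big|\sum_jF_{+,j}x_j\Big|^2-q\Big|\sum_jF_{-,j}x_j\Big|^2.$$
It is affine in $\lambda$. Equation (5.1) says that $\mathbf c(\lambda)^\top\Theta(\lambda)\mathbf c(\lambda)=0$. Therefore
$$\Gamma(\mu,\nu)=\frac{\mathbf c(\mu)^\top\Theta(\mu)\mathbf c(\nu)}{\nu-\mu}$$
is a matrix polynomial. Its degree is at most $K$ in $\mu$ and at most $K-1$ in $\nu$.

Let $M$ be the $(K+1)\times K$ block matrix of coefficients of $\Gamma$. Its blocks are fixed linear combinations of the blocks of the coefficients of $\Theta$. So $\|M\|_2$ is bounded in terms of $K$.

Define $R(\lambda)z=(x_{j+1}-\lambda x_j)_{0\le j<K}$. We claim that
$$MR(\lambda)+R(\lambda)^\top M^\top=\Theta(\lambda). \tag{5.3}$$
Multiply the left side by $\mathbf c(\mu)^\top$ on the left and by $\mathbf c(\nu)$ on the right. The result is
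$$(\nu-\lambda)\Gamma(\mu,\nu)+(\mu-\lambda)\Gamma(\nu,\mu)^\top.$$
This equals $\mathbf c(\mu)^\top\Theta(\lambda)\mathbf c(\nu)$ at $\lambda=\mu$ and at $\lambda=\nu$. Both expressions are affine in $\lambda$, so they agree whenever $\mu\ne\nu$, and hence identically. Comparing coefficients in $\mu$ and $\nu$ proves (5.3).

Now define
$$Jz=(\sqrt\tau\,x_0,\ z),\qquad J'(\lambda)z=\Big(\sqrt\tau\sum_jW_jx_j,\ z+\tau MR(\lambda)z\Big).$$
For $\lambda\in[-1,1]$ we have $p,q\ge0$, and (5.3) gives
$$\begin{aligned}
|J'(\lambda)z|^2&=\tau\Big|\sum_jW_jx_j\Big|^2+|z|^2+\tau z^\top\Theta(\lambda)z+\tau^2|MR(\lambda)z|^2\\
&\le\tau|x_0|^2+|z|^2+C\tau^2|z|^2\\
&\le(1+C\tau^2)|Jz|^2.
\end{aligned}$$

The map $J$ is injective. Let $J^\dagger$ be its pseudoinverse and set $U(\lambda)=J'(\lambda)J^\dagger$. The norm bound follows because $JJ^\dagger$ is an orthogonal projection. Identity (5.2) follows from $J^\dagger J=I$ and $R(\lambda)\mathbf c(\lambda)=0$. ∎

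## 5.3 Simulating the whole network

*Proof of Theorem 5.1(a).* The case $\Lambda(f)=0$ is trivial. Otherwise, positive homogeneity lets us normalize each layer of $f$ to norm one and multiply the final output by $\Lambda(f)$. Set
$$r=\Big\lfloor\frac l{4(K+1)n}\Big\rfloor,\qquad\tau=\frac1r,\qquad m=(K+1)r.$$

Call a block of channels holding $\sqrt\tau H_k$ a *packet of type $k$*. The first layer of $f'$ copies $X$ into $2nm$ packets of type $0$. This layer has norm $\sqrt{2nm\tau}$.

The packets then pass in order through $n$ stations. Station $k$ works in two stages.

1. It keeps the first $m$ packets of type $k-1$ that it receives. In one layer it merges each group of $r$ packets into a copy of $H_{k-1}$, by summing and dividing by $\sqrt r$. In $K$ more layers it turns these $K+1$ copies into the stencil of $H_{k-1}$. All of these operations have norm at most one.
2. It then processes the remaining packets, one per layer. It applies Lemma 5.3 for $W_k$ to the packet and the stencil, and applies $\sigma_k$ to the packet's channels. Identity (5.2) is polynomial, so it holds with $\tilde A$ in place of $\lambda$. By homogeneity the result is a packet of type $k$, and the stencil is unchanged.

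Idle blocks pass through identity channels. Stations act on disjoint blocks, so each of these layers has norm at most $(1+C\tau^2)^{1/2}$, however many stations are active.

Each station keeps $m$ packets, so $nm$ packets of type $n$ emerge. A last layer merges them into $H_n$ and has norm $(nm\tau)^{-1/2}$. The norms of the first and last layers have product $\sqrt2$.

We now count layers. Regard the type-$0$ packets as arriving one per layer, beginning at layer $1$. Each station emits packets in consecutive layers, starting $m+K+1\le2m$ layers after its first arrival. The last packet therefore emerges by layer $3nm$. The total depth is at most $3nm+1\le4nm\le l$, and we pad to depth $l$ with identity layers. There are never more than $2nm\le l$ blocks, which gives the width bound.

Finally, $r\ge l/(8(K+1)n)$. The product of the layer norms is therefore at most
$$\sqrt2\,(1+C\tau^2)^{2nm}\le\sqrt2\,e^{2C(K+1)n/r}\le\sqrt2\,e^{16C(K+1)^2n^2/l}.\qquad∎$$

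# Chapter 6. Consequences for generalization

In this chapter, every feature vector satisfies $|X(v)|\le B$.

## 6.1 Size generalization

Let $\mathcal D_0$ and $\mathcal D_1$ be any two distributions over labelled graphs. They could be the subgraphs induced by short and long random walks, as in [1]. Let $\delta_t$ be the total variation distance between the two laws of $(\pi_t(v),y_v)$, where $v$ is a uniform vertex and $y_v$ is its label.

**Theorem 6.1.** *For every first-order network $f$ of depth $l$, every $\gamma>0$ and every integer $1\le t<l$,*
$$L_{\mathcal D_1,0}(f)\le L_{\mathcal D_0,\gamma}(f)+\delta_t+\frac{16B^2\Lambda(f)^2}{\gamma^2}\,e^{-t^2/l}.$$

*Proof.* Let $g$ be given by Theorem 4.1, and put $\eta=B^2\Lambda(f)^2e^{-t^2/l}/\gamma^2$. On every graph, the mean over vertices of $|f(X)(v)-g(X)(v)|^2$ is at most $\gamma^2\eta$. By Markov's inequality, under either distribution, the margins of $f$ and $g$ differ by more than $\gamma/2$ with probability at most $8\eta$.

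The margin of $g$ is a function of $(\pi_t(v),y_v)$. Hence
$$\begin{aligned}
L_{\mathcal D_1,0}(f)&\le L_{\mathcal D_1,\gamma/2}(g)+8\eta\\
&\le L_{\mathcal D_0,\gamma/2}(g)+\delta_t+8\eta\\
&\le L_{\mathcal D_0,\gamma}(f)+\delta_t+16\eta.\qquad∎
\end{aligned}$$

This bound applies to the original network, run unchanged on the new graphs. It assumes no homophily, regularity or degree bound. When $B\Lambda/\gamma$ and the target accuracy are fixed, the two distributions need only be close on labelled patterns of radius $O(\sqrt l)$.

## 6.2 What norm-based bounds can certify

For graph classification, the thesis [1] averages the output over vertices. Its PAC-Bayes bound on $m$ examples contains the factor $B\Lambda/(\gamma\sqrt m)$, as do those of [4, 5]. Such bounds are informative only when this factor is at most a constant.

**Corollary 6.2.** *Let $f$ be a first-order ReLU network of depth $l$ and width $h$ with mean readout, and suppose $B\Lambda(f)/\gamma\le\sqrt m$. There is a first-order ReLU network with mean readout, of depth at most $\lceil\sqrt{l\ln(2m)}\rceil$ and width at most $3(l+1)h$, that correctly classifies every graph on which $f$ has margin greater than $\gamma$.*

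*Proof.* Put $t=\lceil\sqrt{l\ln(2m)}\rceil$. If $t\ge l$, use $f$ itself. Otherwise use $g$ from Theorem 4.1(b). By Cauchy–Schwarz, the two mean outputs differ by at most
$$\frac{\|f(X)-g(X)\|}{\sqrt{|V|}}\le B\Lambda(f)e^{-t^2/2l}\le\frac\gamma{\sqrt2}.$$
Their margins therefore differ by at most $\gamma$. ∎

## 6.3 Discussion

The results have several limits.

- **The error is relative to $\Lambda$.** At fixed accuracy, the depth saving is quadratic when $\Lambda$ is bounded. It shrinks as $\ln\Lambda$ grows and disappears once $\ln\Lambda$ is a large enough multiple of $l$. The shallow network need not have a small norm product of its own.
- **The error is averaged over vertices.** This is necessary. On a loopless $d$-regular graph of large girth, put feature $1$ at distance exactly $l$ from $v$ and $0$ elsewhere. The unit-weight GCN outputs $(1-1/d)^{l-1}$ at $v$, although $\pi_{l-1}(v)$ contains only zero features.
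- **Symmetry is necessary.** On a directed cycle, $l$ layers move a signal a distance $l$ without loss. We do not treat attention or maximum aggregation.
- **Theorem 5.1(a) uses self weights and identity channels.** It is not a simulation by the GCN with $W_{k,0}=0$. Its constant $C_K$ has not been optimized. Both of our lower bounds use graphs without loops.

# Chapter 7. Conclusion

On undirected graphs, a first-order network of depth $l$ can be reproduced in mean square, to error $\epsilon$ relative to its norm product, by about $\sqrt{2l\ln(1/\epsilon)}$ rounds of message passing. This holds at every width and for every 1-Lipschitz activation fixing zero. For ReLU networks, the replacement is an explicit shallow network. The restriction already fails at order two, and undoing the first-order truncation at bounded norm cost squares the depth in the worst case.

Two questions remain open. One is whether the factor $l$ in the width of the shallow network is needed. The other is how the constant in Theorem 5.1 depends on $K$.
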